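\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mI}{\mathcal{I}}

\title{A Short Proof of Metric Subregularity and Linear Convergence for the Augmented Lagrangian Method in Image Restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The augmented Lagrangian method for total variation image restoration converges linearly when the subdifferential of the dual objective is metrically subregular. For the isotropic total variation the dual feasible set is not polyhedral, and H.~Sun proved this subregularity under strict complementarity by means of the calm intersection theorem and Hoffman's error bound. In this paper, we derive the same theorem from one algebraic identity and one orthogonal decomposition, without invoking any error bound or regularity theorem. The proof gives an explicit modulus and extends to the whole feasible set. The same identity also handles the anisotropic case, and we include complete proofs of the resulting global convergence and linear rates.
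\end{abstract}

\section{Introduction}

The augmented Lagrangian method (ALM) goes back to Hestenes \cite{HE} and Powell \cite{POW}. Rockafellar \cite{Roc1,Roc2} identified it with the proximal point algorithm for the dual problem, and Luque \cite{LU} extended the analysis of its rate to problems with many dual solutions. In this theory, a linear rate follows once the distance to the dual solution set is bounded by a multiple of the norm of a subgradient. The difficult part of an application is to verify this bound, which is called metric subregularity.

For total variation (TV) image restoration \cite{ROF}, the dual problem minimizes a convex quadratic function, with singular Hessian, over a product of intervals (anisotropic TV) or discs (isotropic TV). Sun \cite{Sun} designed semismooth Newton based ALMs for both models and proved their convergence. The anisotropic case is covered there by Robinson's theorem on polyhedral mappings \cite{Rob81}. The main theorem, \cite[Theorem 3]{Sun}, is the subregularity in the isotropic case at a strictly complementary solution. Its proof combines the subregularity of the normal cone mapping of a disc, a reduction to the calmness of a perturbed solution mapping \cite{YY}, the calm intersection theorem \cite{KKU} and Hoffman's bound \cite{Hof}. The same scheme is used for total generalized variation in \cite{SunTGV}.

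There are other routes to this theorem. The shortest one known to us specializes the result of Drusvyatskiy and Lewis \cite[Theorem 4.2]{DL}, which streamlines the work of Zhou and So \cite{ZS}. One describes the solution set by duality as an intersection, applies the bounded linear regularity of convex sets whose relative interiors meet \cite{BB}, and checks quadratic growth for each summand and for their separable sum. In \cite{YLP}, the related Kurdyka--\L ojasiewicz exponent $1/2$ is deduced from error bounds for semidefinite programs. In \cite{JL}, the case of a single ball is treated through the error bound of Wang and Pang \cite{WP}. In \cite{HLJ}, a global error bound over a product of balls is obtained when no block of the optimal gradient vanishes, which for TV would exclude flat regions.

Our contribution is a direct proof. We write the constraints as $|\lambda_i|^2\le\alpha^2$ and consider the Hessian $Q$ of the corresponding Lagrangian. This single matrix contains the curvature of both the data term and the discs. Near a strictly complementary solution, the solution set is a translate of $\ker Q$, so there is no intersection left to estimate. First, this proves \cite[Theorem 3]{Sun} with an explicit modulus and neighborhood; the entire argument consists of Lemma~\ref{lem:id} and Theorem~\ref{thm:iso}. Second, one more step gives the bound at every feasible point. This is useful because the ALM need not converge to the solution at which strict complementarity is assumed. Third, we recover the convergence results \cite[Theorems 4 and 5]{Sun}, with the primal estimate now available for the isotropic TV as well. The classical ideas that enter the proofs are credited where they are used.

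Section~\ref{sec:model} fixes the model and the method. Section~\ref{sec:subreg} proves the metric subregularity, for the isotropic and then for the anisotropic TV. Section~\ref{sec:conv} deduces the convergence of the ALM, and Section~\ref{sec:end} closes with some comments.

\section{Image Restoration and the Augmented Lagrangian Method}\label{sec:model}

Let $X$ be the Euclidean space of $M\times N$ images and let $\nabla:X\to Y=X^2$ be the forward difference gradient, in which differences that leave the grid are set to zero. We split the elements of $Y$ into $m$ blocks in $\mathbb{R}^r$. For the isotropic TV, $r=2$ and there is one block for each pixel. For the anisotropic TV, $r=1$ and each coordinate is a block. We write $|\cdot|$ for the Euclidean norm of a block, $\|\cdot\|$ for that of a whole vector, and $\|p\|_1=\sum_i|p_i|$. Given data $z$, a linear operator $K$ and parameters $\alpha>0$, $\mu\ge0$, the restoration problem is
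\begin{equation}\label{eq:P}
\min_{u\in X}\ D(u)+\alpha\|\nabla u\|_1,\qquad D(u)=\frac12\|Ku-z\|^2+\frac\mu2\|\nabla u\|^2. \tag{P}
\end{equation}
Put $f=K^*z$, $H=K^*K+\mu\nabla^*\nabla$ and $\|u\|_H^2=\langle Hu,u\rangle$. As in \cite{Sun}, $H$ is assumed to be positive definite. Then \eqref{eq:P} has a unique solution $u^*$, and we set $p^*=\nabla u^*$.

Let $C=\{\lambda\in Y: |\lambda_i|\le\alpha \text{ for all } i\}$, with indicator function $\mI_C$. The normal cone $\mN_C(\lambda)$ at $\lambda\in C$ consists of the vectors $(s_i\lambda_i)_i$ with $s_i\ge0$, and $s_i=0$ whenever $|\lambda_i|<\alpha$. It is empty for $\lambda\notin C$. Since $\alpha\|\cdot\|_1$ is the support function of $C$,
\begin{equation}\label{eq:support}
\xi\in\partial(\alpha\|\cdot\|_1)(p)\iff p\in\mN_C(\xi).
\end{equation}
The dual problem is
\begin{equation}\label{eq:D}
\min_{\lambda\in Y}\ d(\lambda):=\frac12\|H^{-1/2}(\nabla^*\lambda-f)\|^2-\frac12\|z\|^2+\mI_C(\lambda). \tag{D}
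\end{equation}
Its solution set $\mX$ is nonempty, compact and convex, and
\begin{equation}\label{eq:subd}
\partial d(\lambda)=\mN_C(\lambda)-\nabla U(\lambda),\qquad U(\lambda):=H^{-1}(f-\nabla^*\lambda)\in X.
\end{equation}
The KKT mapping of \eqref{eq:P}, written with the constraint $p=\nabla u$, is
\[
T_l(u,p,\lambda)=\{(Hu-f+\nabla^*\lambda,\ \xi-\lambda,\ p-\nabla u): \xi\in\partial(\alpha\|\cdot\|_1)(p)\}.
\]
By \eqref{eq:support} and \eqref{eq:subd}, $0\in T_l(u,p,\lambda)$ means that $\lambda\in\mX$, $u=U(\lambda)$ and $p=\nabla u$. It also makes $0$ a subgradient of the objective of \eqref{eq:P} at $u$. Hence
\begin{equation}\label{eq:zeros}
U(\lambda)=u^*\quad\text{for all }\lambda\in\mX,\qquad T_l^{-1}(0)=\{u^*\}\times\{p^*\}\times\mX.
\end{equation}

Choose $\lambda^0\in Y$ and step sizes $0<\sigma_k\uparrow\sigma_\infty\le\infty$. The ALM computes an approximate minimizer $(u^{k+1},p^{k+1})$ of
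\[
\Phi_k(u,p)=D(u)+\alpha\|p\|_1+\langle\lambda^k,\nabla u-p\rangle+\frac{\sigma_k}{2}\|\nabla u-p\|^2
\]
and sets
\begin{equation}\label{eq:update}
\lambda^{k+1}=\lambda^k+\sigma_k(\nabla u^{k+1}-p^{k+1}).
\end{equation}
We allow any inner solver. In the algorithms ALM-PDP, ALM-PDD and ALM-PT of \cite{Sun}, $p^{k+1}$ minimizes $\Phi_k(u^{k+1},\cdot)$. Then $p^{k+1}\in\mN_C(\lambda^{k+1})$, so \eqref{eq:update} is also the projection of $\lambda^k+\sigma_k\nabla u^{k+1}$ onto $C$. Both multiplier updates used there are therefore covered.

\begin{definition}[Metric subregularity \cite{DR}]
A set-valued mapping $T$ is metrically subregular at $\bar x\in T^{-1}(0)$ for the origin, with modulus $\kappa$, if
\[
\dist(x,T^{-1}(0))\le\kappa\|v\|
\]
for all $(x,v)$ near $(\bar x,0)$ with $v\in T(x)$. We call $T$ \emph{globally subregular} if this holds for all $x$ and all $v\in T(x)$.
\end{definition}

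\section{Metric Subregularity of the Dual Problem and the KKT Mapping}\label{sec:subreg}

Following \cite{Sun}, we study the more general function
\begin{equation}\label{eq:F}
F(\lambda)=\frac12\|A\lambda-b\|^2+\langle q,\lambda\rangle+a_0+\mI_C(\lambda)
\end{equation}
with arbitrary $A$, $b$, $q$ and $a_0$, and we again denote its set of minimizers by $\mX$. Fix $\bar\lambda\in\mX$ and let $\bar g=A^T(A\bar\lambda-b)+q$. The optimality condition $-\bar g\in\mN_C(\bar\lambda)$ reads
\begin{equation}\label{eq:mult}
\bar g_i=-s_i\bar\lambda_i,\qquad s_i\ge0,\qquad |\bar\lambda_i|=\alpha\ \text{ if } s_i>0.
\end{equation}
Define the positive semidefinite matrix
\[
Q=A^TA+\diag(s_1I_r,\dots,s_mI_r).
\]
Since $\langle Qh,h\rangle=\|Ah\|^2+\sum_is_i|h_i|^2$, we have
\begin{equation}\label{eq:ker}
h_i=0\quad\text{whenever } h\in\ker Q \text{ and } s_i>0.
\end{equation}

\begin{lemma}\label{lem:id}
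We have $\mX=C\cap(\bar\lambda+\ker Q)$, and every $v\in\partial F(\lambda)$ satisfies
\begin{equation}\label{eq:key}
\langle Q(\lambda-\bar\lambda),\lambda-\bar\lambda\rangle\le2\|v\|\dist(\lambda,\mX).
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda\in C$ and $e=\lambda-\bar\lambda$. Expanding the quadratic gives $F(\lambda)-F(\bar\lambda)=\frac12\|Ae\|^2-\sum_is_i\langle\bar\lambda_i,e_i\rangle$. Since $-2\langle\bar\lambda_i,e_i\rangle=|e_i|^2+|\bar\lambda_i|^2-|\lambda_i|^2$, we obtain from \eqref{eq:mult}
\begin{equation}\label{eq:id}
F(\lambda)-F(\bar\lambda)=\frac12\langle Qe,e\rangle+\frac12\sum_{i=1}^ms_i(\alpha^2-|\lambda_i|^2).
\end{equation}
Both terms on the right are nonnegative. The first vanishes exactly when $e\in\ker Q$, and then the second vanishes by \eqref{eq:ker}. This identifies $\mX$. If $\hat\lambda$ is the point of $\mX$ nearest to $\lambda$, the left side of \eqref{eq:id} equals $F(\lambda)-F(\hat\lambda)\le\langle v,\lambda-\hat\lambda\rangle\le\|v\|\dist(\lambda,\mX)$, which gives \eqref{eq:key}.
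\end{proof}

\subsection{The Isotropic Total Variation}\label{sec:iso}

The following strict complementarity condition is Assumption~1 of \cite{Sun}. For \eqref{eq:D} we have $\bar g=-\nabla u^*$, so it requires $|\bar\lambda_i|<\alpha$ at the pixels where the restored image is flat.

\begin{assumption}\label{as:sc}
For each $i$, either $|\bar\lambda_i|<\alpha$ or $\bar g_i\ne0$.
\end{assumption}

Equivalently, the number $\rho:=\alpha-\max\{|\bar\lambda_i|: s_i=0\}$ is positive, where $\max\emptyset=0$. Let $\gamma$ be the smallest positive eigenvalue of $Q$, with $\gamma=1$ if $Q=0$. For $r=2$, the next result is \cite[Theorem 3]{Sun} with explicit constants.

\begin{theorem}\label{thm:iso}
If $\bar\lambda\in\mX$ satisfies Assumption~\ref{as:sc}, then $\partial F$ is metrically subregular at $\bar\lambda$ for the origin. More precisely,
\[
\dist(\lambda,\mX)\le\frac2\gamma\|v\|\qquad\text{whenever } \|\lambda-\bar\lambda\|\le\rho \text{ and } v\in\partial F(\lambda).
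\]
\end{theorem}

\begin{proof}
Write $\lambda-\bar\lambda=h+w$ with $h\in\ker Q$ and $w\perp\ker Q$. If $s_i>0$, then $h_i=0$. If $s_i=0$, then $|h_i|\le\|\lambda-\bar\lambda\|\le\rho\le\alpha-|\bar\lambda_i|$. Thus $\bar\lambda+h$ lies in $C$, and hence in $\mX$ by Lemma~\ref{lem:id}. So $\dist(\lambda,\mX)\le\|w\|$, and \eqref{eq:key} yields
\[
\gamma\dist(\lambda,\mX)^2\le\gamma\|w\|^2\le\langle Qw,w\rangle\le2\|v\|\dist(\lambda,\mX).\qedhere
\]
\end{proof}

This completes the proof of the main theorem. Far from $\bar\lambda$, the point $\bar\lambda+h$ may leave $C$, but it is enough to shorten $h$.

\begin{proposition}\label{prop:global}
If some $\bar\lambda\in\mX$ satisfies Assumption~\ref{as:sc}, then $\partial F$ is globally subregular with modulus $\frac2\gamma(1+4m\alpha^2/\rho^2)$.
\end{proposition}

\begin{proof}
Let $v\in\partial F(\lambda)$, so that $\lambda\in C$. Take $h$ and $w$ as above and put $t=\rho/(\rho+\|w\|)$. If $s_i=0$, then
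\[
|\bar\lambda_i+th_i|=|(1-t)\bar\lambda_i+t(\lambda_i-w_i)|\le(1-t)(\alpha-\rho)+t(\alpha+\|w\|)=\alpha.
\]
The other blocks of $h$ vanish, so $\bar\lambda+th\in\mX$. Since $1-t\le\|w\|/\rho$ and $\|h\|^2\le\|\lambda-\bar\lambda\|^2\le4m\alpha^2$,
\[
\dist(\lambda,\mX)^2\le\|w\|^2+(1-t)^2\|h\|^2\le(1+4m\alpha^2/\rho^2)\|w\|^2.
\]
We conclude with $\gamma\|w\|^2\le2\|v\|\dist(\lambda,\mX)$ as before.
\end{proof}

\begin{remark}
For one ball, \eqref{eq:id} is the classical identity behind the optimality conditions of the trust region subproblem \cite{Sor}. Moving toward a strictly feasible point, as in Proposition~\ref{prop:global}, is a device of Robinson \cite{Rob75}. Without its constant, Proposition~\ref{prop:global} can also be deduced from \cite[Theorem 4.2]{DL}.
\end{remark}

\begin{remark}\label{rem:example}
Assumption~\ref{as:sc} cannot be dropped, even for denoising. Take a $2\times2$ image with $K=I$, $\mu=0$, $\alpha=\sqrt2$ and $(z_{11},z_{12},z_{21},z_{22})=(-2,1,1,0)$. For $0\le t\le1$ and $\tau=\sqrt{1-t^2}$, define $\lambda(t)\in C$ by the blocks
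\[
\lambda_{11}=(\tau+t,\tau-t),\qquad\lambda_{12}=(-t,0),\qquad\lambda_{21}=(0,t),\qquad\lambda_{22}=(0,0).
\]
Then $\nabla^*\lambda(t)=\tau z$. Hence $\lambda(0)\in\mX$, and every dual solution satisfies $\nabla^*\lambda=z$. The two entries of its block $\lambda_{11}$ thus add up to $2$, which in the disc of radius $\sqrt2$ forces $\lambda_{11}=(1,1)$. Therefore $\dist(\lambda(t),\mX)\ge t$, while the subgradient $-(1-\tau)\nabla z\in\partial d(\lambda(t))$ has norm $O(t^2)$. Degenerate examples for other ball constrained models appear in \cite{JL,HLJ}.
\end{remark}

\subsection{The Anisotropic Total Variation}

When $C$ is a box, no assumption is needed. We combine Lemma~\ref{lem:id} with a familiar compactness argument for Hoffman's bound \cite{Hof}.

\begin{proposition}\label{prop:ani}
If $r=1$, then $\partial F$ is globally subregular.
\end{proposition}

\begin{proof}
Let $v\in\partial F(\lambda)$, let $\hat\lambda$ be the point of $\mX$ nearest to $\lambda$, and put $e=\lambda-\hat\lambda$. Then $e$ belongs to the cone $G=\{h:\hat\lambda_ih_i\le0\text{ whenever }|\hat\lambda_i|=\alpha\}$. If $h\in G\cap\ker Q$, then for small $t>0$ the point $\hat\lambda+th$ lies in the box $C$, hence in $\mX$, and so $\langle e,h\rangle\le0$. Thus $e$ belongs to the closed cone
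\[
G'=\{x\in G:\langle x,h\rangle\le0\text{ for all }h\in G\cap\ker Q\}.
\]
Taking $h=x$ shows that $G'\cap\ker Q=\{0\}$. By compactness of the unit sphere, there is $c>0$ with $\langle Qx,x\rangle\ge c\|x\|^2$ on $G'$. At most $3^m$ cones $G$ occur, so $c$ can be chosen independently of $\lambda$. Since $\hat\lambda-\bar\lambda\in\ker Q$, \eqref{eq:key} gives $c\|e\|^2\le\langle Qe,e\rangle\le2\|v\|\|e\|$.
\end{proof}

\subsection{The KKT Mapping}

We return to \eqref{eq:D}. Together with Proposition~\ref{prop:ani}, the next statement gives \cite[Theorem 2]{Sun} for \eqref{eq:P}. Together with Proposition~\ref{prop:global}, it gives the isotropic counterpart. A local implication of this kind, for a reduced KKT mapping, is proved in \cite[Corollary 3.16]{LL}.

\begin{proposition}\label{prop:kkt}
If $\partial d$ is globally subregular, then so is $T_l$.
\end{proposition}

\begin{proof}
Let $y=(y_1,y_2,y_3)\in T_l(u,p,\lambda)$ and $\xi=\lambda+y_2$, so that $p\in\mN_C(\xi)$. With constants independent of $(u,p,\lambda)$ and $y$, we have
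\[
u-U(\xi)=H^{-1}(y_1+\nabla^*y_2)=O(\|y\|),\qquad
p-\nabla U(\xi)=y_3+\nabla(u-U(\xi))=O(\|y\|).
\]
The second vector lies in $\partial d(\xi)$, so $\xi-\hat\lambda=O(\|y\|)$ for some $\hat\lambda\in\mX$. As $U$ is affine and $U(\hat\lambda)=u^*$, the vectors $\lambda-\hat\lambda$, $u-u^*$ and $p-p^*=y_3+\nabla(u-u^*)$ are all $O(\|y\|)$. The claim follows from \eqref{eq:zeros}.
\end{proof}

\section{Convergence of the Augmented Lagrangian Method}\label{sec:conv}

The argument of this section is that of Rockafellar \cite{Roc1,Roc2} and Luque \cite{LU}. It is short for \eqref{eq:P}, so we give it in full. With nonnegative $\epsilon_k$, $\delta_k$ and $\delta_k'$, the stopping criteria are
\begin{align}
\Phi_k(u^{k+1},p^{k+1})-\inf\Phi_k&\le\frac{\epsilon_k^2}{2\sigma_k},&&\sum_k\epsilon_k<\infty,\label{A}\tag{A}\\
\Phi_k(u^{k+1},p^{k+1})-\inf\Phi_k&\le\frac{\delta_k^2}{2\sigma_k}\|\lambda^{k+1}-\lambda^k\|^2,&&\sum_k\delta_k<\infty,\label{B1}\tag{B1}\\
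\dist(0,\partial\Phi_k(u^{k+1},p^{k+1}))&\le\frac{\delta_k'}{\sigma_k}\|\lambda^{k+1}-\lambda^k\|,&&\delta_k'\to0.\label{B2}\tag{B2}
\end{align}
Computing $\partial\Phi_k$ shows that
\begin{equation}\label{eq:link}
T_l(u,p,\lambda^+)=\partial\Phi_k(u,p)\times\{(\lambda^k-\lambda^+)/\sigma_k\}\qquad\text{for }\lambda^+=\lambda^k+\sigma_k(\nabla u-p).
\end{equation}

\begin{lemma}\label{lem:step}
For each $k$ there is $\tilde\lambda^k$ such that $v^k:=(\lambda^k-\tilde\lambda^k)/\sigma_k\in\partial d(\tilde\lambda^k)$ and
\begin{align}
\sigma_k\|u^{k+1}-U(\tilde\lambda^k)\|_H^2+\|\lambda^{k+1}-\tilde\lambda^k\|^2&\le2\sigma_k\big(\Phi_k(u^{k+1},p^{k+1})-\inf\Phi_k\big),\label{eq:inexact}\\
\|\tilde\lambda^k-\hat\lambda\|^2+\|\lambda^k-\tilde\lambda^k\|^2&\le\|\lambda^k-\hat\lambda\|^2\qquad\text{for all }\hat\lambda\in\mX.\label{eq:fejer}
\end{align}
\end{lemma}

\begin{proof}
The function $\Phi_k$ is the sum of a finite convex function and the positive definite quadratic form $\frac12\|u\|_H^2+\frac{\sigma_k}2\|\nabla u-p\|^2$. Hence it has a minimizer $(\tilde u,\tilde p)$, and
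\[
\Phi_k(u,p)-\inf\Phi_k\ge\frac12\|u-\tilde u\|_H^2+\frac{\sigma_k}2\|(\nabla u-p)-(\nabla\tilde u-\tilde p)\|^2.
\]
Put $\tilde\lambda^k=\lambda^k+\sigma_k(\nabla\tilde u-\tilde p)$. By \eqref{eq:link}, the condition $0\in\partial\Phi_k(\tilde u,\tilde p)$ says that $\tilde u=U(\tilde\lambda^k)$ and $\tilde p\in\mN_C(\tilde\lambda^k)$. This gives \eqref{eq:inexact} and $v^k=\tilde p-\nabla\tilde u\in\partial d(\tilde\lambda^k)$. Finally, $\langle v^k,\tilde\lambda^k-\hat\lambda\rangle\ge d(\tilde\lambda^k)-d(\hat\lambda)\ge0$, so \eqref{eq:fejer} follows by squaring $\lambda^k-\hat\lambda=(\tilde\lambda^k-\hat\lambda)+\sigma_kv^k$.
\end{proof}

\begin{theorem}\label{thm:alm}
Let $(u^k,p^k,\lambda^k)$ be generated by the ALM with criterion \eqref{A}. For either TV, the sequence converges to $(u^*,p^*,\lambda^*)$ with some $\lambda^*\in\mX$.

Suppose further that the TV is anisotropic, or that it is isotropic and some dual solution satisfies Assumption~\ref{as:sc}. Then $\partial d$ and $T_l$ are metrically subregular for the origin at $\lambda^*$ and $(u^*,p^*,\lambda^*)$, respectively. For any corresponding moduli $\kappa_d$ and $\kappa_l$, the following hold for all sufficiently large $k$.
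\begin{itemize}
\item[\emph{i.}] Under \eqref{B1},
\[
\dist(\lambda^{k+1},\mX)\le\theta_k\dist(\lambda^k,\mX),\qquad
\theta_k=\frac{\kappa_d(\kappa_d^2+\sigma_k^2)^{-1/2}+\delta_k}{1-\delta_k},
\]
and $\theta_k\to\kappa_d(\kappa_d^2+\sigma_\infty^2)^{-1/2}<1$. The limit is $0$ if $\sigma_\infty=\infty$.
\item[\emph{ii.}] Under \eqref{B2},
\[
\|(u^{k+1},p^{k+1})-(u^*,p^*)\|\le\frac{\kappa_l(1+\delta_k')}{\sigma_k}\|\lambda^{k+1}-\lambda^k\|.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\hat\lambda\in\mX$. By \eqref{A} and Lemma~\ref{lem:step},
\[
\|\lambda^{k+1}-\hat\lambda\|-\epsilon_k\le\|\tilde\lambda^k-\hat\lambda\|\le\|\lambda^k-\hat\lambda\|.
\]
Thus $\|\lambda^k-\hat\lambda\|+\sum_{j\ge k}\epsilon_j$ is nonincreasing, and $\|\lambda^k-\hat\lambda\|$ and $\|\tilde\lambda^k-\hat\lambda\|$ have a common finite limit. Now \eqref{eq:fejer} gives $\lambda^k-\tilde\lambda^k\to0$, and hence $v^k\to0$. The bounded sequence $\tilde\lambda^k$ has a cluster point $\lambda^*$, which lies in $\mX$ because the graph of $\partial d$ is closed. For $\hat\lambda=\lambda^*$ the common limit is zero, so $\lambda^k\to\lambda^*$ and $\tilde\lambda^k\to\lambda^*$. Then $u^{k+1}\to U(\lambda^*)=u^*$ by \eqref{eq:inexact}, and $p^{k+1}\to p^*$ by \eqref{eq:update}.

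The two subregularity claims follow from Propositions~\ref{prop:global}, \ref{prop:ani} and \ref{prop:kkt}.

For i, put $R_k=\dist(\lambda^k,\mX)$. Choosing $\hat\lambda$ nearest to $\lambda^k$ in \eqref{eq:fejer} gives
\[
\dist(\tilde\lambda^k,\mX)^2+\sigma_k^2\|v^k\|^2\le R_k^2.
\]
For large $k$ we have $\dist(\tilde\lambda^k,\mX)\le\kappa_d\|v^k\|$, and therefore $\dist(\tilde\lambda^k,\mX)\le\kappa_d(\kappa_d^2+\sigma_k^2)^{-1/2}R_k$. The same display shows that $\|\tilde\lambda^k-\lambda^k\|\le R_k$. By \eqref{eq:inexact} and \eqref{B1},
\[
\|\lambda^{k+1}-\tilde\lambda^k\|\le\delta_k\|\lambda^{k+1}-\lambda^k\|\le\delta_k\big(\|\lambda^{k+1}-\tilde\lambda^k\|+R_k\big).
\]
Once $\delta_k<1$, the triangle inequality yields
\[
R_{k+1}\le\Big(\kappa_d(\kappa_d^2+\sigma_k^2)^{-1/2}+\frac{\delta_k}{1-\delta_k}\Big)R_k\le\theta_kR_k.
\]

For ii, \eqref{eq:link} and \eqref{B2} provide $y^k\in T_l(u^{k+1},p^{k+1},\lambda^{k+1})$ with $\|y^k\|\le(1+\delta_k')\|\lambda^{k+1}-\lambda^k\|/\sigma_k$. In particular $y^k\to0$. By subregularity and \eqref{eq:zeros}, $\|(u^{k+1},p^{k+1})-(u^*,p^*)\|\le\kappa_l\|y^k\|$ for large $k$.
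\end{proof}

\begin{remark}
Theorem~\ref{thm:alm} contains \cite[Theorems 4 and 5]{Sun}. The statement of \cite[Theorem 4]{Sun} displays $(u^k,p^k)$ in place of $(u^*,p^*)$ in ii. We read this as a misprint, since the inequality derived in its proof is the one above. If $\kappa_d$ and $\kappa_l$ are the global moduli of Section~\ref{sec:subreg}, our proof gives i for every $k$ with $\delta_k<1$, and ii for every $k$.
\end{remark}

\section{Discussion and Conclusions}\label{sec:end}

The metric subregularity of the isotropic dual problem follows from the identity \eqref{eq:id} and the positivity of $Q$ on the orthogonal complement of its kernel. Section~\ref{sec:iso} uses neither the size of the blocks nor the structure of $\nabla$, so it applies equally to color and three-dimensional images. It does use the quadratic data term and the Euclidean balls, and for other models the frameworks of \cite{DL,ZS} are more general. The constants $\gamma$ and $\rho$ depend on the unknown solution, so they explain the rate but do not give an a priori estimate of it. By Remark~\ref{rem:example}, subregularity can fail when no solution has $\rho>0$.

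\end{document}
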